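# Early Stopping as an Occam Penalty: Consistent Probit Variable Selection from a Bounded Number of Variational Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate variational Bayes (AVB) scheme of Zens and Steel (2025) scores each model after one coordinate ascent sweep from the null fit, whereas full variational Bayes iterates to convergence. We ask how many sweeps consistent variable selection requires in probit regression. Computing the evidence approximation accurately takes order $\log n$ sweeps. We show that selection needs only a number that does not depend on $n$, for bounded covariates outside an algebraic exceptional set and almost every parameter value. Overfitted models converge more slowly, so a common iteration budget penalizes them. Their Bayes factors then typically decay exponentially in $n$, compared with polynomially at convergence, although the truncated estimates are inconsistent. For weak signals we obtain explicit sweep counts. With skewed designs and success probabilities between 31% and 69%, one sweep fails and two suffice. An example shows that exceptional designs can require order $\log n$ sweeps.

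## 1 Introduction

Probit regression describes a binary outcome through a latent Gaussian response,
$$z_i=\alpha+x_i^\top\beta+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,1),\qquad y_i=\mathbb 1(z_i>0)$$
(Albert and Chib, 1993). Mean-field variational Bayes (VB) fits this model by alternating between the latent outcomes and the coefficients. We call one such pair of updates a *sweep*. Under model uncertainty, sweeps account for most of the computing time, since each passes over all $n$ observations and each candidate model needs many of them.

Zens and Steel (2025) compare models through a variational Bayes criterion (VBC) and offer two ways of computing it. Full VB runs every model to convergence. AVB keeps the latent outcomes at their null-model values, and is shown to agree with VB in selection to first order near $\beta=0$. These are the two ends of one family of methods, because AVB is exactly the first sweep of VB from the null fit. This raises the question of where, between one sweep and infinitely many, selection becomes consistent.

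The natural guess is order $\log n$. After $t$ sweeps the criterion has an optimization error of order $n\rho^{2t}$ for some $\rho<1$, while the penalty separating nested models is only of order $\log n$. We show that this guess is typically wrong, because the optimization errors are ordered in favor of the true model.

We make three contributions. First, we prove that all sweep counts above a threshold not depending on $n$ give consistent selection, for typical designs and almost every parameter. Second, for weak signals we determine which sweep counts work, through an explicit quantity that depends on the design only via one integer. Finally, we construct a design on which order $\log n$ sweeps are necessary, so some condition on the design is unavoidable.

Sec. 2 defines the truncated criterion and reviews related work. Sec. 3 contains the main result, and Sec. 4 treats weak signals. Sec. 5 gives two illustrations and Sec. 6 concludes. All proofs are in the supplementary material.

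## 2 Truncated Variational Approximations

### 2.1 Model and Prior Setup

The pairs $(x_i,y_i)$ are i.i.d. copies of $(x,y)$. The dimension $p$ is fixed, and $x$ is bounded with mean zero and positive definite covariance. We refer to its law as the *design*. The true predictor is $\eta^*=\alpha+x^\top\beta$, and the true model is $S=\{j:\beta_j\ne0\}$. We assume $S\neq\emptyset$. "Almost every parameter" refers to Lebesgue measure on $(\alpha,\beta_S)$.

A model $A\subseteq\{1,\dots,p\}$ is identified with the space $V_A$ of affine functions of $x_A$. We use the inner product $\langle u,v\rangle=\mathbb E[uv]$, with norm $\|\cdot\|$ and orthogonal projection $P_A$ onto $V_A$.

As in Zens and Steel (2025), the intercept has a flat prior and $\beta_A\sim\mathcal N(0,n(X_A^\top X_A)^{-1})$, where $X_A$ has centered columns. Every model has a fixed positive prior probability. We work on the event that the design matrix has full rank and $0<\bar y<1$, whose probability tends to one.

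### 2.2 The Criterion after $t$ Sweeps

Every model starts at the null fit $\hat\eta_0=\Phi^{-1}(\bar y)$. Sweep $t$ sets $q(z_i)$ to $\mathcal N(\hat\eta_{t-1}(x_i),1)$, truncated according to $y_i$. It then updates $q(\theta)$ for $\theta=(\alpha,\beta_A)$, whose mean gives the predictor $\hat\eta_t=\hat\eta_t^A$. With $\hat z,\hat\theta$ the current variational means, the VBC approximation is
$$p_t(\boldsymbol y\mid A)=\frac{p(\boldsymbol y\mid\hat z)\,p(\hat z\mid\hat\theta)\,p(\hat\theta)}{q(\hat z)\,q(\hat\theta)}.$$
Let $\pi_t(A\mid\boldsymbol y)$ denote the resulting model probabilities. Then $t=1$ is AVB and $t\to\infty$ is VB.

Write $\ell(y,s)=y\log\Phi(s)+(1-y)\log\Phi(-s)$, and let $\mathbb E_n,\mathbb V_n$ be the sample mean and variance. Define
$$F_n(\eta)=\mathbb E_n\ell(y,\eta)-\frac{\mathbb V_n\eta}{2n},\qquad \|u\|_n^2=\mathbb E_nu^2+\frac{\mathbb V_nu}{n}.$$

**Proposition 1 (Closed form).** *A sweep is a gradient ascent step with step size one for $F_n$ in $(V_A,\|\cdot\|_n)$, and*
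$$\log p_t(\boldsymbol y\mid A)=n\Big\{F_n(\hat\eta_{t-1})+\tfrac12\|\hat\eta_t-\hat\eta_{t-1}\|_n^2\Big\}-\frac{|A|}2\log(1+n)+\frac12\log\frac{2\pi}n.\tag{1}$$

*Proof.* See Sec. S2.1.

The proof of Proposition 4 in Zens and Steel (2025) does not use convergence, so (1) is also the evidence lower bound (ELBO) after $t$ sweeps.

For the population version, put
$$K=\frac{\phi}{\Phi(1-\Phi)},\qquad \psi(a,s)=\{\Phi(a)-\Phi(s)\}K(s),\qquad L(\eta)=\mathbb E\,\ell(y,\eta).$$
The iterates are $\eta_0^A=\eta_0=\Phi^{-1}(\mathbb Ey)$ and $\eta_t^A=T_A(\eta^A_{t-1})$, where $T_A(\eta)=\eta+P_A\psi(\eta^*,\eta)$. The *shortfall* of model $A$ is
$$\Gamma_t(A)=L(\eta^*)-L(\eta^A_{t-1})-\tfrac12\|\eta_t^A-\eta_{t-1}^A\|^2.$$
For fixed $t$, Lemma 2 in Sec. S1 gives
$$\frac1n\log\frac{p_t(\boldsymbol y\mid A)}{p_t(\boldsymbol y\mid S)}\ \xrightarrow{p}\ \Gamma_t(S)-\Gamma_t(A).\tag{2}$$
At $t=1$, this limit never favors $S$ over a larger model.

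**Proposition 2 (One sweep is not enough).** *If $\mathbb E[x\mid x_S]$ is not affine, then $\pi_1(S\mid\boldsymbol y)\xrightarrow{p}0$ for almost every parameter.*

*Proof.* See Sec. S2.2.

### 2.3 Related Literature

The closest result is that of Zhang and Yang (2024). They prove selection consistency of the ELBO and geometric convergence of coordinate ascent, and use the latter to choose an iteration count at which the computed and exact ELBO select the same model. An argument based on small optimization error needs a count of order $\log n$. Caprio, Corenflos and Power (2026) give global contraction rates for the probit algorithm, which was studied earlier by Consonni and Marin (2007). Yu and Dang (2026) obtain selection consistency after two cycles in grouped regression, but their iterates are already consistent estimators. Ours are not.

AVB was inspired by the approximate Laplace approximation of Rossell, Abril and Bhattacharya (2021). They show that it targets a least-squares model that can differ from the true one, and Proposition 2 is an analogue of that finding. They also report gains from a few Newton steps and leave the theory of such steps open. The role of affine conditional means is familiar from Li and Duan (1989).

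That EM converges at a rate given by the largest fraction of missing information is due to Dempster, Laird and Rubin (1977); see also Meng and Rubin (1994). Our proofs use the classical linearizations of Poincaré and Koenigs. Other links between optimization speed and the evidence appear in Duvenaud, Maclaurin and Adams (2016) and Lyle et al. (2020). Faster rejection of overfitted models is usually obtained by changing the prior (Johnson and Rossell, 2010). We know of no earlier consistency result based on the ordering of optimization errors across models.

## 3 Model Selection Consistency with a Bounded Number of Sweeps

Let $I=\phi K$ be the probit Fisher information, so that $1-I$ is the fraction of missing information. For $A\supseteq S$, the iteration converges to $\eta^*$. Its Jacobian there, and the largest eigenvalue of that Jacobian, are
$$W_Au=P_A\big[\{1-I(\eta^*)\}u\big],\qquad \rho_A=\max_{0\ne u\in V_A}\frac{\mathbb E[\{1-I(\eta^*)\}u^2]}{\mathbb Eu^2}.$$
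Clearly $\rho_A\ge\rho_S$. This favors the true model if the inequality is strict and the null start excites the slowest mode of the larger model. The second requirement concerns the whole nonlinear trajectory, and the start is not ours to perturb. Nevertheless, both follow from a condition on moments of order at most three.

For $S\subsetneq A$ and $b\in\mathbb R^S$, define the symmetric operator
$$M_A(b):V_A\to V_A,\qquad u\mapsto P_A[(b^\top x_S)u].$$
Call the pair $(S,A)$ *generic* if, for some $b$,

- **(G1)** no eigenvector of $M_A(b)$ is orthogonal to $b^\top x_S$, and
- **(G2)** no eigenvector of $M_A(b)$ lies in $V_S$.

Call the pair *linear* if $\mathbb E[x_A\mid x_S]$ is affine. A design is *regular* if every pair is generic or linear. Independent covariates and elliptical designs are regular, since all their pairs are linear.

**Proposition 3 (Regular designs are typical).** *There is a nonzero polynomial in the second and third moments of $x$ such that all pairs are generic whenever it does not vanish. Moreover, Lebesgue-almost every law on $\{0,1\}^p$ is regular after centering.*

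*Proof.* See Sec. S2.3.

Our main result is the following.

**Proposition 4 (A bounded number of sweeps selects the true model).** *Let the design be regular. For almost every parameter there is a finite $t_0$, not depending on $n$, such that*
$$\inf_{t\ge t_0}\pi_t(S\mid\boldsymbol y)\xrightarrow{p}1.$$
*For every generic pair $(S,A)$ and every fixed $t\ge t_0$,*
$$\frac1n\log\frac{p_t(\boldsymbol y\mid A)}{p_t(\boldsymbol y\mid S)}\xrightarrow{p}-\Delta_t(A)<0,$$
*where $\Delta_t(A)/\rho_A^{2t}$ has a finite positive limit as $t\to\infty$.*

*Proof.* See Sec. S2.4.

The signal need not be weak. In particular, any budget $t_n\to\infty$ is consistent, however slowly it grows.

For fixed $t$, neither ingredient of the usual consistency argument is available. By Lemmas 1 and 2, the estimate in the true model converges to a wrong value, and its log criterion is below the converged one by an amount of order $n$. Yet generic overfitted models are rejected at an exponential rate, whereas full VB rejects them at the rate $n^{-(|A|-|S|)/2}$.

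The threshold cannot be uniform in the parameter. If all other models have strictly larger shortfall than $S$ at a given $t$, then by continuity this persists when a zero coefficient is made slightly nonzero. That coefficient is then missed.

## 4 Explicit Sweep Counts for Weak Signals

We now drop regularity and take $\beta_S=\varepsilon b$, with $\varepsilon$ small but fixed as $n\to\infty$. Write
$$c=I(\alpha),\qquad w=1-c,\qquad \zeta=b^\top x_S.$$
The constant $c$ is the limiting AVB shrinkage factor of Zens and Steel (2025).

For $j\notin S$, let $k_j\in\{2,3,\dots,\infty\}$ be the lowest degree of a polynomial in $x_S$ that is correlated with $x_j-P_Sx_j$. Put $k(A)=\min_{j\in A\setminus S}k_j$. Since $x$ is bounded, $k(A)=\infty$ exactly when $(S,A)$ is linear.

For finite $k$, let $f(e)$ be the coefficient of $\varepsilon^k$ in $\psi(\alpha+\varepsilon,\alpha+(1-e)\varepsilon)$. This is a polynomial with $f(0)=0$. Define
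$$G_i=\frac{f(w^i)}{w^i},\qquad U_t=\sum_{i=0}^{t-1}G_i,\qquad \kappa_t(\alpha,k)=wU_t^2-U_{t-1}^2-2c\sum_{i=1}^{t-1}U_if'(w^i).\tag{3}$$

**Proposition 5 (Gain from spurious covariates).** *Let $A\supsetneq S$ and $k=k(A)<\infty$. For fixed $t$, as $\varepsilon\to0$,*
$$\Gamma_t(S)-\Gamma_t(A)=\tfrac12w^{2t-3}\,\kappa_t(\alpha,k)\,\big\|(P_A-P_S)\zeta^k\big\|^2\varepsilon^{2k}+O(\varepsilon^{2k+1}).$$

*Proof.* See Sec. S2.5.

This term is of higher order than those retained in a first-order analysis, but it is multiplied by $n$ in the Bayes factor. Its sign depends on the design only through $k$.

Say that $t$ sweeps are *locally consistent* at $\alpha$ if, for almost every $b$, we have $\pi_t(S\mid\boldsymbol y)\xrightarrow{p}1$ for all sufficiently small $\varepsilon>0$. Say that they are *locally inconsistent* if the limit is $0$ instead. We call the design *skewed* for $S$ if some $k_j$ is finite and every finite $k_j$ equals $2$. This again holds outside an algebraic set of second and third moments when $S$ is not the full model.

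**Proposition 6 (How many sweeps).** *Suppose $\mathbb E[x\mid x_S]$ is not affine.*

*(i) For $\alpha$ outside a discrete set, one sweep is locally inconsistent and every $t\ge t_1$ is locally consistent, where $t_1$ depends only on $\alpha$ and the $k_j$.*

*(ii) If the design is skewed and $\alpha\ne0$, every $t\le1/c$ is locally inconsistent and every $t\ge5/(2c)$ is locally consistent.*

*(iii) If the design is skewed and $0<|\alpha|\le1/2$, every $t\ge2$ is locally consistent.*

*Proof.* See Sec. S2.6.

Up to a factor of $5/2$, the required number of sweeps is therefore the reciprocal of the AVB shrinkage factor. It can be estimated from $\bar y$ before any covariate is examined.

## 5 Illustrations

### 5.1 Illustration 1: A Superfluous Quadratic Term

Let $x_1$ take at least three values, let $x_2$ be its centered square, and let $S=\{1\}$. Then $k_2=2$. Consider a weak effect of $x_1$.

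If the baseline success probability lies between 31% and 69% and is not exactly one half, AVB includes the quadratic term with probability tending to one. A single model-specific update of the latent outcomes reverses this, and the Bayes factor for the quadratic term becomes exponentially small.

For $\alpha=-2$, the imbalanced setting in the simulations of Zens and Steel (2025), we have $c\approx0.131$. Seven sweeps are then too few, and twenty are enough. Their simulations cannot display these effects, because Gaussian covariates have affine conditional means, so the population iterates coincide for all $A\supseteq S$.

### 5.2 Illustration 2: A Design that Requires $\log n$ Sweeps

Up to centering, let $x$ be uniform on
$$(1,0,1),\quad(1,0,-1),\quad(0,1,1),\quad(0,-1,1),\quad(0,0,-2),\tag{4}$$
and let $S=\{1,2\}$. Here the true and full models can share their slowest mode, and the spurious covariate can give that mode a lasting head start. Put $t_n^*=\log n/\{2\log(1/\rho_S)\}$.

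**Proposition 7 (Sharp threshold in the worst case).** *Let $\delta\in(0,1)$.*

*(i) For every design and parameter, $\pi_{t_n}(S\mid\boldsymbol y)\xrightarrow{p}1$ if $t_n\ge(1+\delta)t_n^*$.*

*(ii) For the design (4) and every parameter in a nonempty open set, there is $t_0$ such that $\pi_{t_n}(S\mid\boldsymbol y)\xrightarrow{p}0$ whenever $t_0\le t_n\le(1-\delta)t_n^*$.*

*Proof.* See Sec. S2.7.

Part (i) is the small-error argument of Zhang and Yang (2024) in our setting. Part (ii) shows that it is sharp in the worst case, and that regularity cannot be omitted from Proposition 4.

## 6 Discussion & Concluding Remarks

Selecting the true probit model typically takes less computation than approximating its evidence. With a common start and a common sweep count, the missing information that slows coordinate ascent also penalizes superfluous covariates. AVB stops too early to benefit, in the setting of Proposition 6(iii) by exactly one sweep.

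The results are pointwise and asymptotic, with fixed $p$ and bounded covariates. They do not cover tolerance-based stopping or warm starts, which treat models unequally. Because truncated estimates are biased, the selected model should be refitted to convergence before its coefficients are reported.

The ordering of convergence rates across nested models is not specific to probit regression. For tobit and count models with unknown latent variance, however, we have not shown that the null start excites the slowest mode. That extension, and bounds on $t_0$ as $p$ grows, remain open.

## References

Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. *JASA* 88, 669–679.

Caprio, R., Corenflos, A. and Power, S. (2026). Wasserstein contraction of coordinate ascent variational inference. arXiv:2605.30253.

Consonni, G. and Marin, J.-M. (2007). Mean-field variational approximate Bayesian inference for latent variable models. *Comput. Statist. Data Anal.* 52, 790–798.

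Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *JRSS B* 39, 1–38.

Duvenaud, D., Maclaurin, D. and Adams, R. P. (2016). Early stopping as nonparametric variational inference. *AISTATS*.

Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. *JRSS B* 72, 143–170.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* 17, 1009–1052.

Lyle, C., Schut, L., Ru, B., Gal, Y. and van der Wilk, M. (2020). A Bayesian perspective on training speed and model selection. *NeurIPS*.

Meng, X.-L. and Rubin, D. B. (1994). On the global and componentwise rates of convergence of the EM algorithm. *Linear Algebra Appl.* 199, 413–425.

Pólya, G. (1949). Remarks on computing the probability integral in one and two dimensions. *Proc. Berkeley Symp. Math. Statist. Probab.*, 63–78.

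Rossell, D., Abril, O. and Bhattacharya, A. (2021). Approximate Laplace approximations for scalable model selection. *JRSS B* 83, 853–879.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24, 130–132.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Yu, W. and Dang, K.-D. (2026). Variational approximate penalized credible regions for Bayesian grouped regression. arXiv:2601.16585.

Zens, G. and Steel, M. F. J. (2025). Scalable variable selection and model averaging for latent regression models using approximate variational Bayes. arXiv:2509.11751.

Zhang, Y. and Yang, Y. (2024). Bayesian model selection via mean-field variational approximation. *JRSS B* 86, 742–770.

---

# SUPPLEMENTARY MATERIAL

## S1 Auxiliary Results

The normal hazard $h=\phi/(1-\Phi)$ satisfies $0<h'<1$ and $h''>0$ (Sampford, 1953). We have $\partial_s\ell(1,s)=h(-s)$ and $\partial_s\ell(0,s)=-h(s)$, so
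$$\psi(a,s)=\Phi(a)h(-s)-\Phi(-a)h(s).$$
Hence $\partial_s^2\ell$ and $\psi_2:=\partial_s\psi$ take values in $(-1,0)$. Also $\psi(a,a)=0$ and $\psi_2(a,a)=-I(a)$.

Write $d_t^A=\eta_t^A-\eta^*$ and $\Psi_A(\eta)=L(\eta)+\frac12\|T_A\eta-\eta\|^2$.

**Lemma 1 (Population iteration).** *Let $A\supseteq S$. On every closed ball around $\eta^*$, the map $T_A$ is a contraction fixing $\eta^*$. There are $0<q_0<q<1$ with*
$$q_0^t\|d_0^A\|\le\|d_t^A\|\le q^t\|d_0^A\|.$$
*For every $r>\rho_A$ we have $\|d_t^A\|=O(r^t)$, locally uniformly in the parameter. Finally, $\Gamma_t(A)>0$ and*
$$\Gamma_t(A)=\tfrac12\big\langle d^A_{t-1},W_A(1-W_A)d^A_{t-1}\big\rangle+O(\|d^A_{t-1}\|^3).\tag{S1}$$

*Proof.* The derivative $DT_A(\eta)u=P_A[\{1+\psi_2(\eta^*,\eta)\}u]$ is symmetric. Its spectrum stays in a compact subset of $(0,1)$ while $\eta$ and $\eta^*$ stay bounded. Since $T_A\eta^*=\eta^*$, integrating along segments gives the contraction property and the two-sided bound. The rate $r$ follows from continuity and $DT_A(\eta^*)=W_A$.

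The Hessian of $L$ is bounded below by $-\mathrm{Id}$, so $\Psi_A(\eta)\le L(T_A\eta)$. Thus $\Gamma_t(A)\ge L(\eta^*)-L(\eta_t^A)$, which is positive because $d_t^A\neq0$. Taylor expansion at $\eta^*$, where the Hessian of $L$ is $-(1-W_A)$, gives (S1). ∎

Let $\hat T_A$ be the sample sweep map, and put
$$\hat\Psi_A(\eta)=F_n(\eta)+\tfrac12\|\hat T_A\eta-\eta\|_n^2,\qquad \Lambda_t(A)=n\{\hat\Psi_A(\hat\eta^A_{t-1})-F_n(\eta^*)\}.$$
By (1),
$$\log\frac{p_t(\boldsymbol y\mid A)}{p_t(\boldsymbol y\mid S)}=\Lambda_t(A)-\Lambda_t(S)-\frac{|A|-|S|}2\log(1+n).\tag{S2}$$

**Lemma 2 (Sample iteration).** *For fixed $t$ and any $A$, we have $\hat\eta_t^A\xrightarrow{p}\eta_t^A$ and $\Lambda_t(A)/n\xrightarrow{p}-\Gamma_t(A)$. The following hold uniformly in $t\ge1$.*

*(a) If $A\supseteq S$, then $\Lambda_t(A)=-n\Gamma_t(A)+O_p(1)\,(1+\sqrt n\|d^A_{t-1}\|)$.*

*(b) If $(S,A)$ is linear, then $\Lambda_t(A)-\Lambda_t(S)=O_p(1)$.*

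*(c) There is $\delta_0>0$ such that, with probability tending to one, $\Lambda_t(A)\le-n\delta_0$ for all $A\not\supseteq S$.*

*Proof.* On bounded sets of $\eta$, the function $\ell(y,\eta(x))$ and its derivatives are bounded and Lipschitz in a finite-dimensional parameter. They therefore form Donsker classes (van der Vaart, 1998, Example 19.7). Consequently $F_n-L$, $\hat T_A-T_A$, $\hat\Psi_A-\Psi_A$ and their first two derivatives are $O_p(n^{-1/2})$ uniformly on bounded sets. The same rate holds for $\|\cdot\|_n^2-\|\cdot\|^2$ and for $\hat\eta_0-\eta_0$. This proves the claims for fixed $t$.

(a) Take a ball around $\eta^*$ with $\eta_0$ in its interior. With probability tending to one, $\hat T_A$ maps it into itself. Contraction of $T_A$ then gives
$$\sup_t\|\hat\eta_t^A-\eta_t^A\|=O_p(n^{-1/2}).$$
The function $\hat\Psi_A-F_n(\eta^*)-\Psi_A+L(\eta^*)$ is $O_p(n^{-1})$ at $\eta^*$ and has gradient $O_p(n^{-1/2})$ on the ball. Its value at $\hat\eta^A_{t-1}$ is thus $O_p(1)(n^{-1}+n^{-1/2}\|d^A_{t-1}\|)$. Since $\nabla\Psi_A(\eta^*)=0$, the same bound holds for $\Psi_A(\hat\eta^A_{t-1})-\Psi_A(\eta^A_{t-1})$.

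(b) For a linear pair, $P_A$ and $P_S$ agree on functions of $x_S$. Hence $T_A=T_S$ on $V_S$, and $\eta_t^A=\eta_t^S=:\eta_t$. The symmetric operator $DT_A(\eta_t)$ preserves $V_S$, so it commutes with $P_S$.

Let $e_t=\hat\eta^A_t-\hat\eta^S_t$ and $r_t=\hat T_A\hat\eta_t^S-\hat T_S\hat\eta_t^S$. Both are $O_p(n^{-1/2})$. The vector $r_t$ is orthogonal to $V_S$ in the inner product of $\|\cdot\|_n$, so $P_Sr_t=O_p(n^{-1})$. Now
$$e_{t+1}=DT_A(\eta_t)e_t+r_t+O_p(n^{-1}),\qquad e_0=0,$$
and contraction gives $\sup_t\|P_Se_t\|=O_p(n^{-1})$.

The gradient $\nabla\Psi_A(\eta_t)=DT_A(\eta_t)(\eta_{t+1}-\eta_t)$ lies in $V_S$. Therefore
$$\hat\Psi_A(\hat\eta_t^A)-\hat\Psi_A(\hat\eta_t^S)=\langle\nabla\Psi_A(\eta_t),e_t\rangle+O_p(n^{-1})=O_p(n^{-1}).$$
By Pythagoras' theorem, $\hat\Psi_A(\hat\eta_t^S)-\hat\Psi_S(\hat\eta_t^S)=\frac12\|r_t\|_n^2=O_p(n^{-1})$. Adding the two bounds proves (b).

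(c) As in Lemma 1, $\hat\Psi_A(\eta)\le F_n(\hat T_A\eta)\le\sup_{V_A}F_n$. In the full model, choose a closed ball around $\eta^*$ that misses every $V_A$ with $A\not\supseteq S$. By strict concavity, $L\le L(\eta^*)-2\delta_0$ on its boundary for some $\delta_0>0$. With probability tending to one, $F_n\le F_n(\eta^*)-\delta_0$ on the boundary, and by concavity also outside the ball. ∎

## S2 Proofs

### S2.1 Proposition 1: Closed form

The latent means are $\hat z_i=\hat\eta_{t-1}(x_i)+\partial_s\ell(y_i,\hat\eta_{t-1}(x_i))$. The coefficient update maximizes
$$Q(\eta)=-\tfrac12\mathbb E_n(\hat z-\eta)^2-\frac{\mathbb V_n\eta}{2n}$$
over $V_A$. This quadratic has second derivative $-\|\cdot\|_n^2$ and the same first derivative as $F_n$ at $\hat\eta_{t-1}$. This proves the first claim and gives $Q(\hat\eta_t)-Q(\hat\eta_{t-1})=\frac12\|\hat\eta_t-\hat\eta_{t-1}\|_n^2$.

The variational variances are $1/n$ for the intercept and $\frac n{1+n}(X_A^\top X_A)^{-1}$ for the slopes. Hence
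$$\log\frac{p(\hat\theta)}{q(\hat\theta)}=-\tfrac12\mathbb V_n\hat\eta_t-\frac{|A|}2\log(1+n)+\frac12\log\frac{2\pi}n.$$
Moreover, $p(\boldsymbol y\mid\hat z)=1$ and $\log q(\hat z)=\log p(\hat z\mid\hat\eta_{t-1})-n\mathbb E_n\ell(y,\hat\eta_{t-1})$. Summing gives $n\{F_n(\hat\eta_{t-1})+Q(\hat\eta_t)-Q(\hat\eta_{t-1})\}$ plus the last two terms of (1). ∎

### S2.2 Proposition 2: One sweep is not enough

Let $A$ be the full model. Then
$$\Gamma_1(S)-\Gamma_1(A)=\tfrac12K(\eta_0)^2\,\|(P_A-P_S)\Phi(\eta^*)\|^2,$$
which is nonnegative and real analytic in the parameter.

Let $k=k(A)<\infty$ and choose $\alpha$ with $\Phi^{(k)}(\alpha)\ne0$. The powers $(b^\top x_S)^k$ span the homogeneous polynomials of degree $k$, so $(P_A-P_S)\zeta^k\ne0$ for some, and hence almost every, $b$. For such $b$,
$$(P_A-P_S)\Phi(\alpha+\varepsilon\zeta)=\frac{\varepsilon^k\Phi^{(k)}(\alpha)}{k!}(P_A-P_S)\zeta^k+O(\varepsilon^{k+1})$$
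is nonzero for small $\varepsilon>0$. The analytic function above is therefore positive almost everywhere, and (2) applies. ∎

### S2.3 Proposition 3: Regular designs are typical

For a symmetric operator $M$ on $V_A$, two standard facts hold.

- No eigenvector is orthogonal to $\xi$ if and only if $\det[\xi,M\xi,\dots,M^{|A|}\xi]\ne0$. We then call $\xi$ *cyclic*, and the eigenvalues of $M$ are simple.
- No eigenvector lies in $V_S$ if and only if the map $u\mapsto((1-P_S)M^ju)_{0\le j\le|A|}$ has nonzero Gram determinant. Indeed, its kernel is the largest $M$-invariant subspace of $V_S$.

For fixed $b$, after clearing denominators, each of (G1) and (G2) thus says that a polynomial in the second and third moments does not vanish. It suffices to show, for each pair, that neither polynomial is identically zero. We may test them at formal moment values. Label $A=\{1,\dots,m\}$ with $1\in S$ and $m\notin S$.

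*General designs.* Take identity covariance and $b^\top x_S=x_1$. In the basis $1,x_1,\dots,x_m$, the first row of $M$ is $(0,1,0,\dots,0)$. The remaining block $(\mathbb Ex_1x_jx_l)_{j,l}$ is an arbitrary symmetric matrix. Choose it so that $M$ is nonsingular and tridiagonal with nonzero off-diagonal entries. Every eigenvector $v$ then has $v_0\neq0$ and $v_m\neq0$. If $\nu$ is its eigenvalue, $v_1=\nu v_0\ne0$. This gives (G1) and (G2).

*Binary designs.* Pairs with $|S|=1$ are linear, so let $\{1,2\}\subseteq S$. Code the covariates as $\pm1$. The two polynomials are now polynomials in the cell probabilities. Restrict them to the laws
$$2^{-p}\Big(1+\sum_{i<j<l}\tau_{ijl}x_ix_jx_l\Big),$$
which have mean zero and identity covariance.

Take $\zeta=(3x_1+4x_2)/5$ and the orthonormal basis $1,\ \zeta,\ (3x_2-4x_1)/5,\ x_3,\dots,x_m$. Put $\tau=(\tau_{12j})_{3\le j\le m}$. Choose the $\tau_{1jl}$ and $\tau_{2jl}$ with $j,l\ge3$ so that the block $N$ of $M$ on $x_3,\dots,x_m$ is the adjacency matrix of the path $3,\dots,m$. With $s_1=24/25$ and $s_2=-7/25$, the eigenvector equations for $(v_0,v_1,v_2,\boldsymbol v)$ are
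$$\nu v_0=v_1,\qquad \nu v_1=v_0+s_1\tau^\top\boldsymbol v,\qquad \nu v_2=s_2\tau^\top\boldsymbol v,\qquad \nu\boldsymbol v=(s_1v_1+s_2v_2)\tau+N\boldsymbol v.$$

For (G1), note that $N$ has simple eigenvalues, so we can choose $\tau$ cyclic for $N$ with $\tau^\top\operatorname{adj}(N)\tau\ne0$. Suppose $v_1=0$. If $\nu\ne0$, then $v_0=\tau^\top\boldsymbol v=v_2=0$ and $N\boldsymbol v=\nu\boldsymbol v$, which forces $\boldsymbol v=0$. If $\nu=0$, then $v_0=\tau^\top\boldsymbol v=0$ and $N\boldsymbol v+s_2v_2\tau=0$. This bordered system is nonsingular, so the vector again vanishes.

For (G2), take $\tau=(1,0,\dots,0)$. If $v_m=0$, the path equations give $\boldsymbol v=0$. The remaining equations are $\nu v_0=v_1$, $\nu v_1=v_0$, $\nu v_2=0$ and $s_1v_1+s_2v_2=0$, and they have only the zero solution. ∎

### S2.4 Proposition 4: A bounded number of sweeps selects the true model

Fix a generic pair $(S,A)$ and a vector $b$ satisfying (G1) and (G2). Write $\theta=(\alpha,\beta_S)$, $W=W_A$ and $d_t=d_t^A$. Fix $\alpha_1$ with $I'(\alpha_1)\ne0$. Along $\theta=(\alpha_1,\varepsilon b)$,
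$$\frac{W-\{1-I(\alpha_1)\}\mathrm{Id}}{-\varepsilon I'(\alpha_1)}\longrightarrow M_A(b),\qquad d_0=-\varepsilon\zeta+O(\varepsilon^2).\tag{S3}$$

**Lemma 3 (Strictly slower rate).** *For almost every $\theta$, $\rho_A>\rho_S$.*

*Proof.* If $\rho_A=\rho_S$, some element of $V_S$ maximizes the Rayleigh quotient of $W$ and is thus an eigenvector. The Gram determinant of Sec. S2.3, formed with $W$, then vanishes. This determinant is real analytic in $\theta$. By (S3) and openness of (G2), it is nonzero at $(\alpha_1,\varepsilon b)$ for small $\varepsilon\ne0$. Its zero set is therefore null. ∎

**Lemma 4 (The null start excites the slowest mode).** *For almost every $\theta$, $\rho_A^{-t}d_t$ converges to a nonzero eigenvector of $W$ with eigenvalue $\rho_A$.*

*Proof.* It suffices to treat $\theta$ in an arbitrary open ball $B$ containing $(\alpha_1,0)$. Choose $0<w_-<w_+<1$ such that the spectrum of $W$ lies in $(w_-,w_+)$ throughout $B$. Choose $m\ge2$ with $w_+^{m+1}<w_-$. The map
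$$R_\theta(d)=T_A(\eta^*+d)-\eta^*$$
is jointly real analytic in $(\theta,d)$, with $R_\theta(0)=0$ and $DR_\theta(0)=W$.

*Step 1: a normal form that is analytic in $\theta$.* Let $\mathcal P$ be the finite-dimensional space of polynomial maps $V_A\to V_A$ whose terms have degrees $2,\dots,m$. Let $[\,\cdot\,]$ extract these degrees from a Taylor series at $0$. Define a linear operator on $\mathcal P$ by
$$\mathcal D_\theta Y=WY-[Y\circ R_\theta],$$
and put
$$\chi(\theta)=\det\mathcal D_\theta,\qquad Y_\theta=\operatorname{adj}(\mathcal D_\theta)[R_\theta],\qquad H_\theta(d)=\chi(\theta)d+Y_\theta(d).$$
All three are analytic in $\theta$. Since $\mathcal D_\theta Y_\theta=\chi(\theta)[R_\theta]$,
$$E_\theta(d):=H_\theta(R_\theta(d))-WH_\theta(d)=O(\|d\|^{m+1}).\tag{S4}$$
At $\theta=(\alpha_1,0)$ we have $W=w\,\mathrm{Id}$ with $w\in(0,1)$. Then $\mathcal D_\theta$ is triangular with respect to degree, with diagonal entries $w-w^j$ for $2\le j\le m$. Hence $\chi(\alpha_1,0)\ne0$.

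*Step 2: the amplitude of the trajectory is analytic.* Define
$$\xi(\theta)=H_\theta(d_0)+\sum_{i\ge0}W^{-i-1}E_\theta(d_i).$$
Fix $\theta^\circ\in B$. There is a complex neighborhood of $\theta^\circ$, and a complex ball of values $d$ around $0$, on which the maps above are holomorphic and
$$\|R_\theta(d)\|\le w_+\|d\|,\qquad\|W^{-1}\|\le1/w_-,\qquad\|E_\theta(d)\|\le C\|d\|^{m+1}.$$
By Lemma 1, the trajectory at $\theta^\circ$ enters this ball after finitely many steps. Those finitely many iterates are analytic in $\theta$, so the same holds for nearby complex $\theta$. From then on, the terms of the series are $O((w_+^{m+1}/w_-)^i)$ uniformly. The series thus converges uniformly on a complex neighborhood of $\theta^\circ$, and $\xi$ is real analytic on $B$.

Telescoping (S4) gives
$$H_\theta(d_t)=W^t\xi-\sum_{i\ge t}W^{t-i-1}E_\theta(d_i)=W^t\xi+O\big(w_+^{(m+1)t}\big)=W^t\xi+o(\rho_A^t).\tag{S5}$$

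*Step 3: continuation from weak signals.* Apply the bounds of Step 2 at $\theta^\circ=(\alpha_1,0)$, where $d_0=0$. Together with (S3), they give
$$\xi(\alpha_1,\varepsilon b)=-\varepsilon\,\chi(\alpha_1,0)\,\zeta+O(\varepsilon^2).$$
By (G1), (S3) and openness of cyclicity, $\xi$ is cyclic for $W$ when $\varepsilon\ne0$ is small. The analytic function
$$\chi(\theta)\det[\xi,W\xi,\dots,W^{|A|}\xi]$$
is therefore nonzero almost everywhere on $B$.

At such a point, $\rho_A$ is a simple eigenvalue whose unit eigenvector $v$ satisfies $\langle\xi,v\rangle\ne0$. By (S5), $\rho_A^{-t}H_\theta(d_t)\to\langle\xi,v\rangle v$. Since $H_\theta(d)=\chi d+O(\|d\|^2)$ with $\chi\ne0$, and $d_t\to0$, the lemma follows. ∎

**Proof of Proposition 4.** Take a parameter at which Lemmas 3 and 4 hold for all generic pairs $(S,A)$. For each such pair, (S1) and Lemma 4 give $\Gamma_t(A)\sim C\rho_A^{2t}$ with $C>0$. Lemmas 1 and 3 give $\|d_t^S\|=o(\rho_A^t)$ and $\Gamma_t(S)=o(\rho_A^{2t})$. Hence
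$$\Delta_t(A):=\Gamma_t(A)-\Gamma_t(S)\sim C\rho_A^{2t}.$$
With (2), this proves the second assertion once $t_0$ is large.

Choose $t_0$ so that, for $t\ge t_0$, we have $\Delta_t(A)\ge\frac C2\rho_A^{2t}$ for each generic pair and $\Gamma_t(S)\le\delta_0/2$. Uniformly in $t\ge t_0$, Lemma 2(a) gives
$$\Lambda_t(A)-\Lambda_t(S)\le-\tfrac C2(\sqrt n\rho_A^t)^2+O_p(1)(1+\sqrt n\rho_A^t)\le O_p(1),$$
where the last step maximizes the quadratic in $\sqrt n\rho_A^t$. Lemma 2(b) gives the same bound for linear pairs. For $A\not\supseteq S$, parts (a) and (c) give $\Lambda_t(A)-\Lambda_t(S)\le-n\delta_0/2+O_p(\sqrt n)$.

By (S2), the Bayes factor of every $A\ne S$ against $S$ tends to zero in probability, uniformly in $t\ge t_0$. ∎

### S2.5 Proposition 5: Gain from spurious covariates

All remainders refer to $\varepsilon\to0$ and are uniform on the support of $x$. We have $\eta_0=\alpha+O(\varepsilon^2)$, and $\psi(a,s)=c(a-s)$ up to second-order terms at $(\alpha,\alpha)$. By induction, every model $A'$ satisfies
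$$\eta_i^{A'}=\alpha+\varepsilon(1-w^i)P_{A'}\zeta+O(\varepsilon^2).\tag{S6}$$

Let $V^\perp$ be the orthogonal complement of $V_S$ in $V_A$, and put $r=(P_A-P_S)\zeta^k$. By the definition of $k$, the space $V^\perp$ is orthogonal to all polynomials in $x_S$ of degree below $k$.

Abbreviate $\psi=\psi(\eta^*,\eta_i^S)$ and $\psi_2=\psi_2(\eta^*,\eta_i^S)$, and expand both around $(\alpha,\alpha)$. Their arguments are affine in $x_S$, so a Taylor term of order $j$ is a polynomial in $x_S$ of degree at most $j$. By (S6) and the definition of $f$,
$$\begin{aligned}\psi&=(\text{polynomial of degree}<k)+\varepsilon^kf(w^i)\zeta^k+O(\varepsilon^{k+1}),\\ \psi_2&=(\text{polynomial of degree}<k-1)-\varepsilon^{k-1}f'(w^i)\zeta^{k-1}+O(\varepsilon^k).\end{aligned}\tag{S7}$$
Also $\psi=\varepsilon cw^i\zeta+O(\varepsilon^2)$ and $\psi_2=-c+O(\varepsilon)$.

Write $\eta_i^A-\eta_i^S=u_i+v_i$ with $u_i\in V^\perp$ and $v_i\in V_S$. We claim that
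$$u_i=\varepsilon^k\bar u_ir+O(\varepsilon^{k+1}),\qquad v_i=O(\varepsilon^{2k-1}),\qquad\langle v_i,\zeta\rangle=\varepsilon^{2k-1}\bar v_i\|r\|^2+O(\varepsilon^{2k}),$$
where $\bar u_0=\bar v_0=0$ and
$$\bar u_{i+1}=w\bar u_i+f(w^i),\qquad\bar v_{i+1}=w\bar v_i-f'(w^i)\bar u_i.\tag{S8}$$
Assume the claim at step $i$. Subtracting the two iterations gives
$$u_{i+1}+v_{i+1}=u_i+v_i+(P_A-P_S)\psi+P_A[\psi_2(u_i+v_i)]+O(\varepsilon^{2k}).$$
Projection onto $V^\perp$ gives the claim for $u_{i+1}$, because $2k-1\ge k+1$. For any $v\in V_S$, (S7) gives
$$\langle v_{i+1},v\rangle=w\langle v_i,v\rangle-\varepsilon^{k-1}f'(w^i)\langle v\zeta^{k-1},u_i\rangle+O(\varepsilon^{2k}).$$
This yields both claims for $v_{i+1}$, since $\langle\zeta^k,r\rangle=\|r\|^2$.

Now take $i=t-1$. Up to $O(\varepsilon^{2k+1})$,
$$\begin{aligned}L(\eta_i^A)-L(\eta_i^S)&=\varepsilon^{2k}\|r\|^2\big\{f(w^i)\bar u_i+cw^i\bar v_i-\tfrac c2\bar u_i^2\big\},\\ \tfrac12\|\eta_t^A-\eta_i^A\|^2-\tfrac12\|\eta_t^S-\eta_i^S\|^2&=\varepsilon^{2k}\|r\|^2\big\{\tfrac12(\bar u_t-\bar u_i)^2+cw^i(\bar v_t-\bar v_i)\big\}.\end{aligned}$$
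Using $f(w^i)=\bar u_t-w\bar u_i$, the two braces sum to
$$\tfrac12(\bar u_t^2-w\bar u_{t-1}^2)+cw^{t-1}\bar v_t.$$
The solution of (S8) is $\bar u_t=w^{t-1}U_t$ and $\bar v_t=-w^{t-2}\sum_{i<t}U_if'(w^i)$. Substitution gives $\frac12w^{2t-3}\kappa_t$. ∎

### S2.6 Proposition 6: How many sweeps

By (S6), every model satisfies
$$\Gamma_t(A)=\tfrac12c\varepsilon^2\big\{w^{2t-1}\|\zeta\|^2+(1-w^{2t-1})\|\zeta-P_A\zeta\|^2\big\}+O(\varepsilon^3).$$
If all $b_j\ne0$, every $A\not\supseteq S$ therefore loses to $S$ for small $\varepsilon$, by (2). Supersets with $k(A)=\infty$ lose by Lemma 2(b) and (S2). For the other supersets, $(P_A-P_S)\zeta^{k(A)}\ne0$ for almost every $b$, as in Sec. S2.2.

By Proposition 5, $t$ sweeps are thus locally consistent if $\kappa_t(\alpha,k_j)<0$ for all finite $k_j$. They are locally inconsistent if one of these numbers is positive.

**Part (i).** We have $\kappa_1=wf(1)^2$ with $f(1)=K(\alpha)\Phi^{(k)}(\alpha)/k!$. As $i\to\infty$, both $G_i$ and $f'(w^i)$ converge geometrically to $f'(0)=I^{(k-1)}(\alpha)/(k-1)!$. Hence
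$$\kappa_t=-2cf'(0)^2t^2+O(t).$$
The functions $\Phi$ and $I$ are analytic and are not polynomials, so $f(1)f'(0)\ne0$ outside a discrete set of $\alpha$. This proves (i).

For $k=2$, direct expansion gives
$$f(e)=-\frac{\alpha c}2\,e\{1+\lambda(1-e)\},\qquad\lambda=1-2\mu,\qquad\mu=\frac{K'(\alpha)}{\alpha K(\alpha)}=\frac{K(\alpha)\{2\Phi(\alpha)-1\}}\alpha-1.$$

**Lemma 5 (Normal inequalities).** *For $\alpha\ne0$ we have $0<\lambda\le1$, and $I$ is strictly decreasing in $|\alpha|$. For $0<|\alpha|\le1/2$ we have $\lambda\le0.52$ and $0.58\le c\le2/\pi$.*

*Proof.* By symmetry, take $\alpha>0$. The function $K(\alpha)=h(\alpha)+h(-\alpha)$ is even and convex, and $0\le K'(\alpha)<1$. Hence $\mu\ge0$.

For $\alpha\ge1.09$, we have $\alpha K(\alpha)\ge1.09\times1.85>2$, so $\mu<1/2$. For $\alpha\le1.09$, put $D=2\Phi(\alpha)-1$, so that $K=4\phi/(1-D^2)$. The bound $D\le\sqrt{2/\pi}\,\alpha$ and the inequality $1-D^2\ge e^{-2\alpha^2/\pi}$ of Pólya (1949) give
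$$1+\mu\le\frac4\pi e^{(2/\pi-1/2)\alpha^2}<\frac32.$$
Thus $0<\lambda\le1$, and $I'/I=-\alpha(1-\mu)<0$.

For $\alpha\le1/2$, use $\phi(\alpha)\ge\phi(0)(1-\alpha^2/2)$ and $D\ge\sqrt{2/\pi}\,\alpha(1-\alpha^2/6)$. The latter implies $D^2\ge0.58\alpha^2$, so
$$1+\mu\ge\frac4\pi\cdot\frac{1-2\alpha^2/3}{1-0.58\alpha^2}\ge1.24.$$
Finally, $I(1/2)>0.58$ and $I(0)=2/\pi$. ∎

The factor $-\alpha c/2$ in $f$ does not affect the sign of $\kappa_t$, so we drop it. Then $G_i=1+\lambda(1-w^i)$ is strictly increasing in $i$ with values in $[1,2]$, and
$$0\le f'(w^i)=1+\lambda(1-2w^i)\le G_i.$$

**Part (ii).** Since $f'(w^i)\ge0$,
$$\kappa_t\le U_t^2-U_{t-1}^2-cU_t^2<U_t(2G_{t-1}-cU_t).$$
If $ct\ge5/2$, then $cU_t\ge(1+\lambda)ct-\lambda\ge2+2\lambda\ge2G_{t-1}$. Hence $\kappa_t<0$.

For the other direction, let $\bar G=U_t/t$. Then
$$2\sum_{i<t}U_if'(w^i)\le2\sum_{i<t}U_iG_i=U_t^2-\sum_{i<t}G_i^2\le U_t^2-t\bar G^2,$$
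and therefore
$$\kappa_t\ge G_{t-1}(2U_t-G_{t-1})-ct\,\bar G(2U_t-\bar G).$$
For $t\ge2$ we have $\bar G<G_{t-1}\le U_t$, so the right side is positive when $ct\le1$. Also $\kappa_1=w>0$.

**Part (iii).** From (3),
$$\kappa_2=3-6c+\lambda c(6-8c)+\lambda^2c^2(1-c).$$
In the range given by Lemma 5, this increases in $\lambda$, and at $\lambda=0.52$ it decreases in $c$. Its value at $(\lambda,c)=(0.52,0.58)$ is below $-0.03$.

Now let $t\ge3$. Since $w\le0.42$, we have $f'(w^i)\ge1$ and $U_i\ge i$ for $i\ge1$. Maximizing over $U_{t-1}$ shows that
$$wU_t^2-U_{t-1}^2=w(U_{t-1}+G_{t-1})^2-U_{t-1}^2\le wG_{t-1}^2/c.$$
Thus $\kappa_t\le4w/c-ct(t-1)\le2.9-3.48<0$. ∎

### S2.7 Proposition 7: Sharp threshold in the worst case

**Part (i).** By Lemma 1, $\sqrt n\|d^S_{t_n-1}\|\to0$, so Lemma 2(a) gives $\Lambda_{t_n}(S)=O_p(1)$. For $A\supsetneq S$, (S1) gives $\Gamma_t(A)\ge C\|d^A_{t-1}\|^2$ for large $t$, with $C>0$. Hence $\Lambda_{t_n}(A)\le O_p(1)$. Lemma 2(c) and (S2) complete the argument.

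**Part (ii).** Let $A=\{1,2,3\}$ and use the uncentered coordinates (4). The functions $x_1,\,1-x_1,\,x_2,\,x_3$ are an orthogonal basis of $V_A$, and the first three span $V_S$. Write
$$\eta^*=ax_1+a'(1-x_1)+\varepsilon x_2,\qquad J(s)=s+\psi(a,s).$$

*Choice of parameters.* We have $J''(s)=\Phi(a)h''(-s)-\Phi(-a)h''(s)$. On $[0,\infty)$, the function $h''$ is bounded. Also $h''(-s)\ge c_1\phi(s)$ there for some $c_1>0$, since $h''>0$ and $h''(-s)\sim s^2\phi(s)$ as $s\to\infty$. Because $\Phi(-a)\le\phi(a)/a$, we can fix a large $a^\circ>1$ for which $J''>0$ on $[0,a^\circ]$. We consider $(a,a',\varepsilon)$ near $(a^\circ,1,0)$. Then $J$ is strictly convex on a fixed open interval containing $[0,a^\circ]$.

*A common slowest mode.* The function $x_1$ is an eigenvector of both $W_S$ and $W_A$, with eigenvalue $\rho=1-I(a)$. By Lemma 5, $1-I(\eta^*)<\rho$ at the last three design points. Only multiples of $x_1$ in $V_A$ vanish at all three. Hence $\rho=\rho_S=\rho_A$, and this eigenvalue is simple in both models.

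In each model, $d_{t+1}=Wd_t+O(r^{2t})$ locally uniformly in the parameter, for some $r\in(\rho,\sqrt\rho)$. The errors are summable after division by $\rho^t$. Therefore
$$\rho^{-t}d_t^S\to C_Sx_1,\qquad\rho^{-t}d_t^A\to C_Ax_1,$$
where $C_S$ and $C_A$ are continuous in the parameter.

*Comparison of the constants.* Let $a_t$ and $u_t$ be the coefficients of $x_1$ and $x_3$ in $\eta_t^A$. Then
$$a_{t+1}=\tfrac12\{J(a_t+u_t)+J(a_t-u_t)\},\qquad a_0=\eta_0.$$
In model $S$, the coefficient of $x_1$ is the iterate $J^t(\eta_0)$. The Koenigs function $Z(s)=\lim_t\rho^{-t}\{J^t(s)-a\}$ satisfies
$$Z\circ J=\rho Z,\qquad Z(a)=0,\qquad Z'(s)=\prod_{i\ge0}\frac{J'(J^i(s))}\rho>0,\qquad Z'(a)=1.$$
The product converges locally uniformly because $J^i(s)\to a$ geometrically. Thus $C_S=Z(\eta_0)<0$ and $C_A=\lim_t\rho^{-t}Z(a_t)$.

At $\varepsilon=0$ the two trajectories coincide, with $u_t=0$ and $a_t\in[\eta_0,a)\subset(0,a)$. By contraction, trajectories depend continuously on the parameter, uniformly in $t$. For small $\varepsilon>0$ we therefore have $C_A<0$, and all the points $a_t\pm u_t$ lie where $J$ is strictly convex.

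Moreover, $u_1$ is a positive multiple of $\Phi(a'+\varepsilon)+\Phi(a'-\varepsilon)-2\Phi(a')$, which is nonzero. Hence $a_{t+1}\ge J(a_t)$ for all $t$, strictly at $t=1$. The sequence $\rho^{-t}Z(a_t)$ is then nondecreasing and not constant, which gives
$$C_S<C_A<0.$$

*Conclusion.* On this open set of parameters, (S1) yields $\Gamma_t(S)-\Gamma_t(A)\ge C\rho^{2t}$ for some $C>0$ and all $t\ge t_0$. By Lemma 2(a),
$$\Lambda_t(A)-\Lambda_t(S)\ge Cn\rho^{2t}-O_p(1)(1+\sqrt n\rho^t).$$
If $t_0\le t_n\le(1-\delta)t_n^*$, then $n\rho^{2t_n}\ge n^\delta$, which dominates the logarithmic penalty in (S2). Hence $\pi_{t_n}(S\mid\boldsymbol y)\xrightarrow{p}0$. ∎
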